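# A Leave-Two-Out Proof of Asymptotic Normality for Multisample, High-Dimensional Mean Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Aoshima and Yata (2015) proved that the bias-corrected squared error of a linear combination of sample means is asymptotically normal as the dimension and all sample sizes diverge. They assumed a factor model with fourth-moment conditions, and that the largest eigenvalue of each covariance matrix is negligible against its Frobenius norm. We give a short proof under the same assumptions. Leaving out two observations makes the relevant conditional expectation factorize, and Schwarz's inequality then shows that the characteristic function nearly solves the differential equation of the normal law. The proof uses no martingale, no Gaussian comparison sample and no other central limit theorem. It yields an explicit error bound for the characteristic function. With one truncation, it also allows the factor model and the moment conditions to be replaced by a Lindeberg-type condition on the inner product of two observations.

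## 1 Introduction

When the dimension $p$ exceeds the sample size, the sample covariance matrix is singular, and inference on means is often based on Euclidean distances. Consider a fixed number $k$ of independent $p$-variate populations $\pi_1,\dots,\pi_k$. Population $\pi_i$ has mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i\ne\boldsymbol O$, with largest eigenvalue $\lambda_{i1}$. From it we observe i.i.d. vectors $\boldsymbol x_{ij}$, $j=1,\dots,n_i$ $(n_i\ge4)$, with sample mean $\bar{\boldsymbol x}_i$ and unbiased sample covariance matrix $\boldsymbol S_i$. The target is $\boldsymbol\mu=\sum_{i=1}^k b_i\boldsymbol\mu_i$ for fixed nonzero scalars $b_i$. Put

$$
\boldsymbol T_{\mathbf n}=\sum_{i=1}^k b_i\bar{\boldsymbol x}_i,\qquad
\widehat\Sigma_{\mathbf n}=\sum_{i=1}^k\frac{b_i^2\operatorname{tr}(\boldsymbol S_i)}{n_i},\qquad
U=\frac{\|\boldsymbol T_{\mathbf n}-\boldsymbol\mu\|^2-\widehat\Sigma_{\mathbf n}}{K^{1/2}},
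$$

where

$$
K=2\sum_{i=1}^k\frac{b_i^4\operatorname{tr}(\boldsymbol\Sigma_i^2)}{n_i(n_i-1)}
+4\sum_{i<j}\frac{b_i^2b_j^2\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)}{n_in_j}.
$$

Bai and Saranadasa (1996) and Chen and Qin (2010) studied statistics of this type for two samples. Aoshima and Yata (2015) treated $k$ samples under the following assumptions, for which we keep their labels.

**(A-v)** $\boldsymbol x_{ij}=\boldsymbol\Gamma_i\boldsymbol w_{ij}+\boldsymbol\mu_i$, where $\boldsymbol\Gamma_i$ is $p\times r_i$ and the vectors $\boldsymbol w_{ij}=(w_{i1j},\dots,w_{ir_ij})^T$, $j=1,\dots,n_i$, are i.i.d. with mean zero and identity covariance matrix. Their coordinates have uniformly bounded fourth moments. Whenever $s\notin\{t,u,v\}$, they satisfy $E(w_{isj}^2w_{itj}^2)=1$ and $E(w_{isj}w_{itj}w_{iuj}w_{ivj})=0$.

**(A-vi)** $\varepsilon:=\max_{1\le i\le k}\lambda_{i1}/\operatorname{tr}(\boldsymbol\Sigma_i^2)^{1/2}\to0$ as $p\to\infty$.

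Write $n_0=\min_i n_i$, and let $\Rightarrow$ stand for convergence in distribution. Their main result is the following.

**Theorem 1** (Aoshima and Yata 2015, Theorem 4) *Under* (A-v) *and* (A-vi), $U\Rightarrow N(0,1)$ *as* $p\to\infty$ *and* $n_0\to\infty$.

No relation is imposed between $p$ and the $n_i$, among the $n_i$, or among the $\boldsymbol\Sigma_i$.

The original proof verifies the conditions of the martingale central limit theorem of McLeish (1974). A second route first compares the sample with a Gaussian one and then analyzes a weighted sum of chi-squared variables. Xu et al. (2014) took it for one sample, and Wang and Xu (2022) took it for two samples by means of Lindeberg replacement; see also Wang (2026). General limit theorems for degenerate U-statistics were given by de Jong (1987), under a fourth-moment condition or under tail and eigenvalue conditions, and by Döbler and Peccati (2017).

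In this paper, we work directly with the characteristic function of $U$. Proving normality through an approximate differential equation is the method of Stein (1972) in the form due to Tikhomirov (1980). For characteristic-function methods for scalar quadratic forms, see Götze and Tikhomirov (1999). Deleting all summands that share an index with a given one is familiar from dissociated sums (Barbour and Eagleson 1985). Our observation is that, for an inner-product kernel, the term left by this deletion is an inner product of two vectors, each of which is directly controlled by $\varepsilon$.

Section 2 states a finite-sample bound that implies Theorem 1, together with two corollaries. Section 3 compares the argument with earlier ones. Complete proofs are in the Appendix.

## 2 Asymptotic normality from a finite-sample bound

Let $\iota=\sqrt{-1}$ and $\varphi(\theta)=E(e^{\iota\theta U})$. Under (A-v), fix a constant $M\ge3$ that bounds every $E(w_{isj}^4)$.

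**Theorem 2** *Under* (A-v), *for every* $p$, *all* $n_i\ge4$ *and every real* $\theta$,

$$
\big|\varphi(\theta)-e^{-\theta^2/2}\big|\le\frac23\Big(k^2\varepsilon+\frac{M+1}{n_0^{1/2}}\Big)|\theta|^3 .
$$

Under (A-vi) the right side tends to zero as $p,n_0\to\infty$, so Theorem 1 follows from Lévy's continuity theorem.

For inference on $\|\boldsymbol\mu\|^2$, put $\widehat T_{\mathbf n}=\|\boldsymbol T_{\mathbf n}\|^2-\widehat\Sigma_{\mathbf n}$ and $K_*=K+4\sum_i b_i^2\boldsymbol\mu^T\boldsymbol\Sigma_i\boldsymbol\mu/n_i$. One more condition is used here.

**(A-vii)** $\sum_{i=1}^k\boldsymbol\mu^T\boldsymbol\Sigma_i\boldsymbol\mu/n_i=o(K)$.

**Corollary 1** (Aoshima and Yata 2015, Theorem 5) *Under* (A-v), (A-vi) *and* (A-vii), *as* $p,n_0\to\infty$,

$$
\frac{\widehat T_{\mathbf n}-\|\boldsymbol\mu\|^2}{K_*^{1/2}}\Rightarrow N(0,1).
$$

Assumption (A-v) enters only one estimate of the proof, so it is easy to weaken. Let

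$$
\xi_{ij}=\frac{(\boldsymbol x_{i1}-\boldsymbol\mu_i)^T(\boldsymbol x_{j2}-\boldsymbol\mu_j)}{\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)^{1/2}},\qquad i,j=1,\dots,k.
$$

If the denominator vanishes, then so does the numerator almost surely, and we set $\xi_{ij}=0$. The next condition requires no factor model.

**(A-v″)** For every $\tau>0$, $L(\tau):=\max_{i,j}E\{\xi_{ij}^2I(\xi_{ij}^2>\tau n_0)\}\to0$ as $p,n_0\to\infty$, where $I(\cdot)$ is the indicator function.

**Corollary 2** *Theorem* 1 *and Corollary* 1 *remain true with* (A-v″) *in place of* (A-v).

*Remark 1* Since $L(\tau)\le\max_{i,j}E(\xi_{ij}^4)/(\tau n_0)$, condition (A-v″) holds if $\max_{i,j}E(\xi_{ij}^4)=o(n_0)$. Corollary 3 of Aoshima and Yata (2015) uses an alternative assumption, (A-v′), which consists of $E(\xi_{ij}^4)=O(1)$ and a variance bound for certain quadratic forms. Corollary 2 contains that result and shows that the variance bound can be dropped from it. For one sample, Xu et al. (2014, Corollary 2.6) used a related condition on moments of order $2+\delta$.

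## 3 Comparison with earlier proofs

The statistic $U$ is a sum of uncorrelated terms $h_{st}$, one for each pair of observations. Under (A-v), both earlier routes and ours use a moment bound for a single $h_{st}$, such as Lemma 1 below. They differ in what remains to be done afterwards.

The martingale proof bounds fourth moments of the sums $\sum_{s<t}h_{st}$ for fixed $t$, and covariances between the squares of these sums. It then estimates traces of products of four covariance matrices, checks a Lindeberg condition, and invokes the martingale central limit theorem.

The replacement proof has two stages, even when it is reduced to what Theorem 1 requires. The first exchanges the observations for Gaussian vectors one at a time. This needs a Taylor expansion and a moment of order greater than two for the row sums $\sum_{t\ne s}h_{st}$ in each mixed sample. The second diagonalizes the Gaussian quadratic form, bounds its largest eigenvalue, and applies a central limit theorem for independent variables.

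The present proof has one stage, which consists of the two estimates in Eqs. 5 and 7. **Sums of the $h_{st}$ enter these estimates only through their variances, and those simply add.** The exponential is estimated only by $|e^{\iota x}-1|\le|x|$, and the only limit theorem used is Lévy's continuity theorem.

*Remark 2* Gaussian comparison also identifies the non-normal limits that can arise when (A-vi) fails; we do not treat that case. Nor do we revisit the estimation of $K$ or the sample size procedures of Aoshima and Yata (2015).

## Appendix

Number all the observations by $s=1,\dots,n_1+\dots+n_k$. If $s$ is the number of $\boldsymbol x_{ij}$, put

$$
m_s=n_i,\qquad \boldsymbol y_s=\frac{\sqrt2\,b_i}{K^{1/4}n_i}(\boldsymbol x_{ij}-\boldsymbol\mu_i).
$$

The $\boldsymbol y_s$ are independent and centered, and $\sum_s m_s^{-1}=k$. For $s\ne t$, let

$$
h_{st}=c_{st}\,\boldsymbol y_s^T\boldsymbol y_t,\qquad \sigma_{st}^2=E(h_{st}^2),
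$$

where $c_{st}=m_s/(m_s-1)$ if $s$ and $t$ belong to the same population, and $c_{st}=1$ otherwise. Thus $c_{st}\le4/3<\sqrt2$. Expanding $\|\boldsymbol T_{\mathbf n}-\boldsymbol\mu\|^2$ and using

$$
\|\bar{\boldsymbol x}_i-\boldsymbol\mu_i\|^2-\frac{\operatorname{tr}(\boldsymbol S_i)}{n_i}
=\frac{2}{n_i(n_i-1)}\sum_{j<l}(\boldsymbol x_{ij}-\boldsymbol\mu_i)^T(\boldsymbol x_{il}-\boldsymbol\mu_i)
$$

gives $U=\sum_{s<t}h_{st}$.

Terms belonging to different pairs are uncorrelated, because their product is linear in some $\boldsymbol y_s$. Moreover,

$$
\sum_{s<t}\sigma_{st}^2=1\qquad\text{and}\qquad\sum_{t:\,t\ne s}\sigma_{st}^2\le\frac2{m_s}\quad\text{for each } s. \tag{1}
$$

The equality is the definition of $K$, since the inner product of independent centered observations from $\pi_i$ and $\pi_j$ has variance $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$. The inequality holds because the row sums add up to 2, and the $m_s$ rows of one population have equal sums.

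The first lemma is a standard moment bound; compare Eq. 16 of Aoshima and Yata (2015) and Lemma 1 of Wang and Xu (2022).

**Lemma 1** *Under* (A-v), $E(h_{st}^4)\le M^2\sigma_{st}^4$.

*Proof* For a constant vector $\boldsymbol a$, (A-v) gives

$$
E\{(\boldsymbol a^T\boldsymbol w_{ij})^4\}=\sum_u a_u^4E(w_{iuj}^4)+3\sum_{u\ne v}a_u^2a_v^2\le M\|\boldsymbol a\|^4 .
$$

Hence every linear form $Z$ in a single $\boldsymbol y_s$ satisfies $E(Z^4)\le M\{E(Z^2)\}^2$. Write $\operatorname{Var}(\boldsymbol y_s)=\sum_l\boldsymbol g_l\boldsymbol g_l^T$ and $Z_l=\boldsymbol g_l^T\boldsymbol y_t$, so that $E\{(\boldsymbol y_s^T\boldsymbol y_t)^2\mid\boldsymbol y_t\}=\sum_lZ_l^2$. Conditioning on $\boldsymbol y_t$ and then using Schwarz's inequality, we get

$$
E\{(\boldsymbol y_s^T\boldsymbol y_t)^4\}\le M\sum_{l,l'}E(Z_l^2Z_{l'}^2)\le M^2\sum_{l,l'}E(Z_l^2)E(Z_{l'}^2)=M^2\big[E\{(\boldsymbol y_s^T\boldsymbol y_t)^2\}\big]^2 .
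$$

Multiply by $c_{st}^4$. □

**Lemma 2** *For every complex random variable* $g$ *with* $E|g|^2<\infty$,

$$
\|E(g\,\boldsymbol y_s)\|^2\le\frac{\sqrt2\,\varepsilon}{m_s}E|g|^2 .
$$

*Proof* Since $K\ge2b_i^4\operatorname{tr}(\boldsymbol\Sigma_i^2)/n_i^2$, the largest eigenvalue of $\operatorname{Var}(\boldsymbol y_s)=2b_i^2\boldsymbol\Sigma_i/(K^{1/2}n_i^2)$ is at most $\sqrt2\,\varepsilon/m_s$. For real $g$ and $\boldsymbol a=E(g\,\boldsymbol y_s)$, Schwarz's inequality gives

$$
\|\boldsymbol a\|^4=\{E(g\,\boldsymbol a^T\boldsymbol y_s)\}^2\le E(g^2)\,\frac{\sqrt2\,\varepsilon}{m_s}\|\boldsymbol a\|^2,
$$

which is the claim. For complex $g$, add the bounds for the real and imaginary parts. □

*Proofs of Theorems 1 and 2* Since $E(U^2)=1$, the function $\varphi$ is continuously differentiable, with

$$
\varphi'(\theta)=\iota\sum_{s<t}E(h_{st}e^{\iota\theta U}). \tag{2}
$$

Fix $s<t$, write $h=h_{st}$ and $\sigma=\sigma_{st}$, and decompose

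$$
U=h+A+B+R,\qquad A=\sum_{u\ne s,t}h_{su},\quad B=\sum_{u\ne s,t}h_{tu}.
$$

The remainder $R$ involves neither $\boldsymbol y_s$ nor $\boldsymbol y_t$. Put $D_v=A+B+vh$ for $0\le v\le1$. As the summands are uncorrelated, Eq. 1 gives

$$
E(A^2)\le\frac2{m_s},\qquad E(B^2)\le\frac2{m_t},\qquad E(D_v^2)\le\frac4{n_0}. \tag{3}
$$

By the fundamental theorem of calculus,

$$
E(he^{\iota\theta U})=E\{he^{\iota\theta(R+A+B)}\}+\iota\theta\int_0^1E\{h^2e^{\iota\theta(R+D_v)}\}\,dv. \tag{4}
$$

*The first term is small.* Let $E_0$ denote conditional expectation given all $\boldsymbol y_u$ with $u\ne s,t$. Under this conditioning, $R$ is constant, $A$ is a function of $\boldsymbol y_s$ alone, and $B$ is a function of $\boldsymbol y_t$ alone. By independence,

$$
E_0\{he^{\iota\theta(R+A+B)}\}
=c_{st}\,e^{\iota\theta R}\,\big[E_0\{(e^{\iota\theta A}-1)\boldsymbol y_s\}\big]^T\big[E_0\{(e^{\iota\theta B}-1)\boldsymbol y_t\}\big].
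$$

Subtracting the two 1's changes nothing, because $\boldsymbol y_s$ and $\boldsymbol y_t$ are centered. The conditioning does not alter their laws, so Lemma 2 applies to each bracket. Using also $|e^{\iota x}-1|\le|x|$, then Schwarz's inequality and Eq. 3, we obtain

$$
\big|E\{he^{\iota\theta(R+A+B)}\}\big|
\le\frac{2\varepsilon\theta^2}{(m_sm_t)^{1/2}}\,E\big[\{E_0(A^2)E_0(B^2)\}^{1/2}\big]
\le\frac{4\varepsilon\theta^2}{m_sm_t}. \tag{5}
$$

*The integrand is close to $\sigma^2\varphi(\theta)$.* Since $h$ is independent of $R$, and $U=R+D_1$,

$$
E\{h^2e^{\iota\theta(R+D_v)}\}-\sigma^2\varphi(\theta)
=E\{h^2e^{\iota\theta R}(e^{\iota\theta D_v}-1)\}-\sigma^2E\{e^{\iota\theta R}(e^{\iota\theta D_1}-1)\}. \tag{6}
$$

By Schwarz's inequality, Lemma 1 and Eq. 3, the modulus of this difference is at most

$$
|\theta|\,E(h^2|D_v|)+|\theta|\,\sigma^2E|D_1|\le\frac{2(M+1)\sigma^2|\theta|}{n_0^{1/2}}. \tag{7}
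$$

*Summation.* Insert Eq. 4 into Eq. 2 and apply these two estimates. As $\sum_{s<t}\sigma_{st}^2=1$ and $\sum_{s<t}(m_sm_t)^{-1}\le k^2/2$, we find

$$
|\varphi'(\theta)+\theta\varphi(\theta)|\le\Delta\theta^2,\qquad \Delta=2k^2\varepsilon+\frac{2(M+1)}{n_0^{1/2}}. \tag{8}
$$

Integrating the derivative of $e^{\theta^2/2}\varphi(\theta)$ and using $\varphi(0)=1$ yields

$$
\big|\varphi(\theta)-e^{-\theta^2/2}\big|
=\Big|\int_0^\theta e^{(x^2-\theta^2)/2}\{\varphi'(x)+x\varphi(x)\}\,dx\Big|\le\frac{\Delta|\theta|^3}{3}. \tag{9}
$$

This proves Theorem 2. Under (A-vi), $\Delta\to0$ as $p,n_0\to\infty$, and Lévy's continuity theorem gives Theorem 1. □

*Proof of Corollary 1* We have $\widehat T_{\mathbf n}-\|\boldsymbol\mu\|^2=K^{1/2}U+2\boldsymbol\mu^T(\boldsymbol T_{\mathbf n}-\boldsymbol\mu)$. The last term has mean zero and variance $K_*-K$, which is $o(K)$ by (A-vii). It is therefore $o_p(K^{1/2})$, and $K_*/K\to1$. The result follows from Theorem 1 and Slutsky's lemma. □

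*Proof of Corollary 2* Assumption (A-v) was used only to bound the first term on the right of Eq. 6. That term vanishes if $\sigma=0$. Otherwise $h^2/\sigma^2$ has the law of some $\xi_{ij}^2$. Use $|e^{\iota\theta D_v}-1|\le2$ on the event $\{h^2>\tau n_0\sigma^2\}$, and $|e^{\iota\theta D_v}-1|\le|\theta D_v|$ on its complement. By Schwarz's inequality and Eq. 3,

$$
E\big(h^2|e^{\iota\theta D_v}-1|\big)\le2\sigma^2L(\tau)+|\theta|(\tau n_0)^{1/2}\sigma E|hD_v|
\le2\sigma^2\{L(\tau)+|\theta|\tau^{1/2}\}.
$$

In place of Eq. 8 we now have

$$
|\varphi'(\theta)+\theta\varphi(\theta)|\le2\big(k^2\varepsilon+n_0^{-1/2}+\tau^{1/2}\big)\theta^2+2L(\tau)|\theta| .
$$

The identity in Eq. 9 then gives $\limsup|\varphi(\theta)-e^{-\theta^2/2}|\le2\tau^{1/2}|\theta|^3/3$ as $p,n_0\to\infty$. Since $\tau>0$ is arbitrary, $U\Rightarrow N(0,1)$. The proof of Corollary 1 applies unchanged. □
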